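\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Gn}{\mathbf{G}_n}
\newcommand{\Dn}{\mathbf{D}_n}
\DeclareMathOperator{\Av}{Av}

\title{\bf A Short Proof of the Consistency of DeepSuM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DeepSuM method of Gao, Huang, Li and Wang learns one neural representation per modality by minimizing a combination of distance covariances and adversarially estimated $f$-divergences. Its main guarantee is that the expected excess risk tends to zero. We give a short proof of this theorem. The whole min--max objective is a continuous function of the joint law of finitely many bounded network outputs. It is therefore enough that their histogram converges uniformly, and the Vapnik--Chervonenkis inequality provides this. No $U$-process theory, metric entropy or approximation rate is needed. The argument works under weaker conditions which, unlike the original ones, can hold simultaneously. A separate short argument gives the accompanying theorem on modality selection.
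\end{abstract}

\section{Introduction}

When data arrive in several modalities, one would like to compress each of them without losing information about the response, and to discard those that carry none. \citet{gao2025} proposed DeepSuM for this purpose. It rewards dependence between each representation and the response, measured by distance covariance \citep{szekely2007}, and penalizes non-normality and dependence across modalities. Their main result, Theorem~2 of their paper, states that the expected excess risk of the empirical minimizer vanishes.

The arXiv text of \citet{gao2025} states this result without a proof. The closest earlier work is \citet{huang2024}, who prove the version with one modality under the same assumptions. They treat the objective as a $U$-process plus an adversarial loss, control the statistical error by metric entropy, and control the approximation error by quantitative theorems for ReLU networks. The account in \citet[Section~6.4.1]{jiao2026} likewise separates a distance covariance term from two empirical processes. For related criteria, \citet{ni2024} obtain uniform bounds through Gaussian and Rademacher complexities, and \citet{ge2026} use the Hoeffding decomposition, covering numbers and approximation rates. Such methods can deliver rates of convergence. The consistency theorem asserts no rate, and much less is needed for it.

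We collect the response, the representations and the discriminator scores into a single vector. This vector stays in a fixed compact set, however large the networks become, and the objective is the integral of a continuous function against four copies of its law. Hence the objective is nearly determined by finitely many cell probabilities. One application of the inequality of \citet{vc1971} then controls all of its terms at once. The remainder of the proof is deterministic and uses only compactness and the density of networks among continuous functions.

The ingredients are classical, and our contribution is their combination. The layerwise count of activation patterns is due to \citet{bartlett1998}. The passage from cells to continuous functions is an elementary relative of the preservation theorem of \citet{vw2000}. \citet{liu2017} study adversarial divergences through the topology of probability laws, and \citet{birrell2021} deduce consistency of neural divergence estimators from universal approximation.

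The paper makes three points. First, the consistency theorem has a short proof. Second, its assumptions conflict when read literally, but the same proof works under weaker ones that can be satisfied. Third, the selection theorem of \citet{gao2025} follows from Bernstein's inequality for a single sample mean. Section~2 recalls the method, Section~3 states the results, and Section~4 concludes. The proofs are in the appendices.

\section{Methodology}

\subsection{Notation}

Let $X=(X^{(1)},\dots,X^{(K)})$ with $X^{(k)}\in\R^{p_k}$, and let $Y$ be a Euclidean response. A representation is $g=(g_1,\dots,g_K)$ with $g_k:\R^{p_k}\to\R^{d_k}$. We write $Z^{(k)}=g_k(X^{(k)})$ and denote its law by $\mu(g_k)$. Let $W^{(k)}\sim\gamma_k=N(0,I_{d_k})$ be reference variables. The sample consists of $n\ge3$ independent copies of $O=(X,Y,W^{(1)},\dots,W^{(K)})$, with law $P$ and empirical law $P_n$.

A \emph{network} is a feedforward ReLU network with an affine output layer and unrestricted weights. Its depth is the number of hidden layers, its width is the largest number of units in a hidden layer, and its size is the number of parameters. Probabilities and expectations of suprema are outer ones where necessary.

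\subsection{The DeepSuM Objective}

For pairs $(Z_i,Y_i)$ put $a_{ij}=\|Z_i-Z_j\|$ and $b_{ij}=\|Y_i-Y_j\|$. In terms of four independent copies of $(Z,Y)$, the distance covariance is
\begin{equation}\label{dcov}
\V[Z,Y]=\E\,v,\qquad v=a_{12}(b_{12}+b_{34}-b_{13}-b_{24}).
\end{equation}
Its estimate is $\V_n=T_1+T_2-2T_3$, where
\[
T_1=\Av(a_{ij}b_{ij}),\qquad T_2=\Av(a_{ij})\Av(b_{ij}),\qquad T_3=\Av(a_{ij}b_{iu}),
\]
and $\Av$ averages over distinct indices. Averaging over all indices instead gives $\bar\V_n$, the distance covariance of the empirical law. Since $a_{ii}=b_{ii}=0$, this replaces the three terms by $(1-\frac1n)T_1$, $(1-\frac1n)^2T_2$ and $(1-\frac1n)\{(1-\frac2n)T_3+\frac1nT_1\}$. Each $T_j$ lies between $0$ and $4\Av(\|Z_i\|)\max_i\|Y_i\|$, so
\begin{equation}\label{diag}
|\V_n-\bar\V_n|\le \frac{36}{n}\,\Av(\|Z_i\|)\max_i\|Y_i\|.
\end{equation}

Let $f$ be convex and differentiable with $f(1)=0$, and let $f^*$ be its Fenchel conjugate. The $f$-divergence is $\DD_f(\mu\|\gamma)=\int f(d\mu/d\gamma)\,d\gamma$, taken to be $+\infty$ if there is no density. With tuning parameters $\lambda_k,\xi_{kl}\ge0$, the risk is
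\begin{equation}\label{risk}
F(g)=-\sum_k\V[Z^{(k)},Y]+\sum_k\lambda_k\DD_f(\mu(g_k)\|\gamma_k)+\sum_{k<l}\xi_{kl}\V[Z^{(k)},Z^{(l)}].
\end{equation}
The sign of the divergence is that of the single-modality Lagrangian and the algorithm in \citet{gao2025}; it is misprinted in their combined formula. The empirical risk $\hat F$ replaces $\V$ by $\V_n$, and replaces the $k$-th divergence by the variational estimate of \citet{huang2024},
\[
\sup_{D\in\Dn^k}\frac1n\sum_{i=1}^n\Big\{D\big(g_k(X_i^{(k)})\big)-f^*\big(D(W_i^{(k)})\big)\Big\}.
\]
Here $\Dn^k$ is a class of discriminator networks with values in a fixed compact interval $J_k$, on which $f^*$ is finite and continuous. In the Kullback--Leibler case $f^*(t)=e^{t-1}$, and every compact interval qualifies. The estimator $\hat g$ is a measurable minimizer of $\hat F$ over a class $\Gn$ of network representations. Minimization up to a deterministic error $o(1)$ is also allowed.

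The target $g^*$ is a population minimizer:
\begin{equation}\label{min}
F(g^*)\le F(g)\qquad\text{for all }g\in\Gn.
\end{equation}
In \citet{gao2025} this is built into the framework. They postulate that $\V[g_k(X^{(k)}),Y]\le\V[X^{(k)},Y]$ with equality at the target, and that both penalties vanish there. Thus $g^*$ minimizes every term of \eqref{risk}. Distance covariance does not obey that postulate in general, because $\V[2Z,Y]=2\V[Z,Y]$, so we retain only its consequence \eqref{min}.

\subsection{Modality Selection}

For a given representation, the active set $\mathcal A=\{k:X^{(k)}\text{ is not independent of }Y\}$ is estimated by $\hat{\mathcal A}=\{k:\V_n[Z^{(k)},Y]>\tau_n\}$, where $\tau_n$ is a threshold.

\section{Theoretical Properties}

\subsection{Convergence of the Excess Risk}

In this subsection $K$ and all dimensions are fixed. The assumptions of \citet{gao2025} are the following, for each $k$.

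\begin{assumption}\label{a1}
The map $g_k^*$ is Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
For all $g\in\Gn$, the ratio $r_k=d\mu(g_k)/d\gamma_k$ is $L_{2k}$-Lipschitz and takes values in $[c_{1k},c_{2k}]\subset(0,\infty)$, with constants independent of $g$ and $n$.
\end{assumption}

\begin{assumption}\label{a3}
The vector $X^{(k)}$ has a density supported in a bounded cube, and $Y$ is bounded.
\end{assumption}

\begin{assumption}\label{a4}
In $\Gn$, the component $g_k$ ranges over the networks with $\|g_k\|_\infty\le2\|g_k^*\|_\infty$ on the cube whose depth, width and size are within budgets of orders
\[
O(\log n),\qquad O\big(n^{\frac{p_k}{2(2+p_k)}}/\log n\big),\qquad O\big(n^{\frac{p_k}{2+p_k}}/\log^4n\big).
\]
\end{assumption}

\begin{assumption}\label{a5}
The class $\Dn^k$ consists of the networks with values in $J_k=[-2B_{2k},2B_{2k}]$ that are within budgets of the same orders, with $d_k$ in place of $p_k$. Here $B_{2k}=\max\{|f'(c_{1k})|,|f'(c_{2k})|\}$.
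\end{assumption}

As in \citet{huang2024}, the budgets are understood to tend to infinity. The formula for $B_{2k}$ is also theirs. \citet{gao2025} print its Kullback--Leibler form without absolute values, and the remark closing Appendix~\ref{appA} covers that variant.

\begin{theorem}[Consistency; Theorem~2 of \citealp{gao2025}]\label{main}
Under Assumptions~\ref{a1}--\ref{a5}, with $\lambda_k=O(1)$ and $\xi_{kl}=O(1)$, we have $\E\{F(\hat g)-F(g^*)\}_+\to0$. Hence, by \eqref{min},
\[
\E[F(\hat g)-F(g^*)]\to0 .
\]
\end{theorem}

There is a defect in these assumptions. A bounded representation cannot have a Gaussian density ratio that is bounded away from zero, and a constant network has no density at all. Read literally, Assumptions~\ref{a2} and~\ref{a4} are therefore incompatible. Our proof does not exploit this. We derive Theorem~\ref{main} from a more general statement whose conditions can be met.

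Define the divergence seen by discriminators with values in $J_k$,
\begin{equation}\label{dual}
\DD_{k,\infty}(\mu)=\sup_{D:\,\R^{d_k}\to J_k\ \text{Borel}}\Big\{\int D\,d\mu-\int f^*(D)\,d\gamma_k\Big\},
\end{equation}
and let $F_\infty$ be \eqref{risk} with $\DD_{k,\infty}$ in place of $\DD_f$. Fenchel's inequality $tx-f^*(t)\le f(x)$ is an equality at $t=f'(x)$. Therefore
\begin{equation}\label{fenchel}
F_\infty(g)\le F(g),\quad\text{with equality if each $f'(r_k)$ takes values in $J_k$.}
\end{equation}

\begin{theorem}\label{general}
Let $\lambda_k,\xi_{kl}=O(1)$, and let $\Gn,\Dn^k$ be nonempty classes of networks such that:
\begin{itemize}
\item[(C1)] On the support of $P$, the response and all $g\in\bigcup_n\Gn$ are bounded by one constant. All networks in $\Gn$ and $\Dn^k$ have depth at most $\mathcal H_n\ge1$ and width at most $\mathcal W_n\ge1$, where $\mathcal H_n^2\mathcal W_n^2\log n=o(n)$.
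\item[(C2)] Each network from $\R^{d_k}$ into $J_k$ belongs to $\Dn^k$ for all large $n$.
\item[(C3)] The laws $\mu(g_k)$, $g\in\bigcup_n\Gn$, lie in a set $\mathcal M_k$ of probability measures that is compact in total variation.
\end{itemize}
Then $\E\sup_{\Gn}|\hat F-F_\infty|\to0$. If, in addition, there are nonrandom $\bar g_n\in\Gn$ with $\bar g_n(X)\to g^*(X)$ almost surely, then $\E\{F_\infty(\hat g)-F_\infty(g^*)\}_+\to0$.
\end{theorem}

Theorem~\ref{general} needs no smoothness of $g^*$, permits larger networks, and holds for arbitrary reference laws $\gamma_k$. It also shows that $\E F_\infty(\hat g)-\inf_{\Gn}F_\infty\to0$. The excess risk can therefore tend to zero only if $g^*$ is asymptotically a minimizer, which explains the role of \eqref{min}.

For an example, let $K=1$, let $X$ be uniform on $[0,1]$, let $Y$ be bounded, and fix $\lambda_1$. Let $\mathcal M_1$ consist of the laws on $[-1,1]$ with a density in $[1/4,1]$ of variation at most $2$. This set is compact by Helly's selection theorem. Let $\Gn$ consist of the networks within the budgets that agree on $[0,1]$ with the quantile function of such a law. The quantile function depends continuously on the law, so $F_\infty$ has a minimizer $g^*$ among these quantile functions. Averaging its density over short intervals gives piecewise linear approximants $\bar g_n$. With discriminators as in Assumption~\ref{a5}, for any interval $J_1$, all conditions of Theorem~\ref{general} hold. For $f(x)=(x-1)^2$ and $J_1$ large, \eqref{fenchel} gives $F_\infty=F$ on this class. The same is true in the Kullback--Leibler case if the reference law is uniform on $[-1,1]$.

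\subsection{Modality Selection Properties}

Now the maps $g_k$ are nonrandom, and $K$ may grow with $n$.

\begin{assumption}\label{a6}
There are constants $s,A,c>0$ and $0\le\kappa<1/2$ such that
(i) $\E e^{s\|Y\|}\le A$ and $\E e^{s\|Z^{(k)}\|}\le A$ for all $k$;
(ii) $\V[Z^{(k)},Y]\ge2cn^{-\kappa}$ for $k\in\mathcal A$;
(iii) $\log K=o(n^{1-2\kappa})$.
\end{assumption}

\begin{theorem}[Selection; Theorem~3 of \citealp{gao2025}]\label{select}
Under Assumption~\ref{a6}, for all $0<\alpha<1/2$ and $t>0$ there is $C$ such that, for all $k$, $n$ and $\varepsilon>0$,
\[
\PP\big(|\V_n[Z^{(k)},Y]-\V[Z^{(k)},Y]|\ge4\varepsilon\big)\le2\exp(-\varepsilon^2n^{1-2\alpha})+2nC\exp(-tn^\alpha/8).
\]
With $\tau_n=cn^{-\kappa}$, we have $\PP(\hat{\mathcal A}=\mathcal A)\to1$.
\end{theorem}

The original statement leaves the exponent and the threshold unspecified. Our choices include those of \citet{li2012}, who obtain bounds of this form by truncation, assuming exponential moments of the squared norms. We use instead the Hilbert space form of distance covariance \citep{lyons2013}. Concentration of covariance operators was used for screening with bounded kernels by \citet{liu2016}.

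\section{Conclusion and Discussion}

The consistency of DeepSuM reduces to the uniform convergence of a histogram. The proof uses distance covariance only through the continuity of $v$ and the bound \eqref{diag}, so it applies equally to other dependence measures with these two properties.

The argument gives no rate for the excess risk. Like the original theorem, it concerns the empirical minimizer and not the iterates of the training algorithm. Condition (C3) remains a real restriction on the class of representations. Finally, for bounded networks with a Gaussian reference and the Kullback--Leibler divergence, the nonvacuous statement proved here concerns $F_\infty$. Treating $F$ itself in that setting would call for discriminators whose range grows with $n$.

\appendix

\section{Proofs of Theorems~\ref{main} and~\ref{general}}\label{appA}

Besides basic analysis, we use three textbook results.
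\begin{itemize}
\item[(VC)] If a class of measurable sets cuts out at most $\Pi$ subsets from any $n$ points, then $\PP(\sup|P_n-P|>\varepsilon)\le8\Pi e^{-n\varepsilon^2/32}$, the supremum being over the class \citep[Theorem~12.5]{devroye1996}.
\item[(W)] For real polynomials $Q_1,\dots,Q_M$ in $N$ variables, of degree at most $j\ge1$, the vector $(\mathbf 1\{Q_i>0\})_{i\le M}$ takes at most $(11Mj)^N$ values. This is a weak form of the bound of \citet{warren1968}; see \citet[Theorem~8.3]{anthony1999}.
\item[(U)] Every continuous function on a compact Euclidean set is a uniform limit of networks \citep{leshno1993}.
\end{itemize}

\begin{lemma}\label{hist}
Let $S\subset\R^m$ be compact and let $\phi:S^4\to\R$ be continuous. Let $h$ range over the maps that send the support of $P$ into $S$ and whose coordinates are networks of depth at most $L\ge1$ and width at most $w\ge1$, where $L^2w^2\log n=o(n)$. Write $\nu_h$ and $\hat\nu_h$ for the laws of $h$ under $P$ and $P_n$. Then
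\[
\E\sup_h\Big|\int\phi\,d\hat\nu_h^{\otimes4}-\int\phi\,d\nu_h^{\otimes4}\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Let $\Delta_n=\sup_{h,R}|\hat\nu_h(R)-\nu_h(R)|$, where $R$ ranges over boxes $\prod_j(s_j,t_j]$. Given $\varepsilon>0$, uniform continuity provides disjoint boxes $R_1,\dots,R_M$ covering $S$ and a function $\phi_0$, constant on each product of four of them, with $|\phi-\phi_0|\le\varepsilon$ on $S^4$ and $|\phi_0|\le\|\phi\|_\infty$. Changing one factor from $\hat\nu_h$ to $\nu_h$ changes the integral of $\phi_0$ by at most $\|\phi\|_\infty M\Delta_n$. The supremum in the lemma is thus at most
\[
2\varepsilon+4\|\phi\|_\infty M\Delta_n .
\]
Since $M$ does not depend on $n$, it remains to show that $\E\Delta_n\to0$.

We may assume $w\ge2$. Using zero weights and the identity $u=u_+-(-u)_+$, write every scalar network $u$ with exactly $L$ hidden layers of $w$ units. There are $N=O(Lw^2)$ parameters. Fix $n$ input points. Once we specify which units of the first $j-1$ layers are active at each point, the inputs to layer $j$ are at most $nw$ fixed polynomials of degree at most $j$ in the parameters. Apply (W) successively to the $L+1$ layers, including the output. It follows that the sets $\{u>0\}$ cut out at most
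\[
\Pi=\{11nw(L+1)\}^{N(L+1)}=e^{O(L^2w^2\log n)}=e^{o(n)}
\]
subsets of the points. A threshold can be absorbed in the output bias, so $\{h\in R\}$ is a fixed Boolean combination of $2m$ such sets. By (VC), $\PP(\Delta_n>\delta)\le8\Pi^{2m}e^{-n\delta^2/32}\to0$ for each $\delta>0$. As $\Delta_n\le1$, we get $\E\Delta_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $\DD_{k,n}$ be \eqref{dual} with $D$ restricted to $\Dn^k$, and let $F_n$ be the corresponding risk.

\emph{Step 1: $\hat F$ is close to $F_n$.} For $g\in\Gn$ and $D=(D_k)\in\prod_k\Dn^k$, put
\[
h(O)=\Big(Y,\ \big(Z^{(k)},\,D_k(Z^{(k)}),\,D_k(W^{(k)})\big)_{k\le K}\Big).
\]
By (C1), $h$ sends the support of $P$ into a fixed compact set, and its coordinates are networks of depth at most $2\mathcal H_n$ and width at most $\mathcal W_n$. For four values $(y_j,(z_{kj},s_{kj},t_{kj})_k)$, $j=1,\dots,4$, with $s_{kj},t_{kj}\in J_k$, define
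\[
\phi=-\sum_kv(z_k,y)+\sum_k\lambda_k\{s_{k1}-f^*(t_{k1})\}+\sum_{k<l}\xi_{kl}\,v(z_k,z_l),
\]
where $v$ is the kernel in \eqref{dcov}. By \eqref{diag} and $\lambda_k\ge0$, uniformly in $g$,
\[
F_n(g)=\sup_D\int\phi\,d\nu_h^{\otimes4},\qquad
\hat F(g)=\sup_D\int\phi\,d\hat\nu_h^{\otimes4}+O(1/n).
\]
Now $\phi$ is a combination, with bounded coefficients, of finitely many fixed continuous functions. Lemma~\ref{hist} gives $\E\sup_{\Gn}|\hat F-F_n|\to0$.

\emph{Step 2: $F_n$ is close to $F_\infty$.} Fix a law $\mu$. By Lusin's theorem and (U), any Borel $D:\R^{d_k}\to J_k$ is a limit of networks in $(\mu+\gamma_k)$-measure. We can keep their values in $J_k=[a,b]$ by appending the layer $u\mapsto a+(u-a)_+-(u-b)_+$. Bounded convergence and (C2) then give $\DD_{k,n}(\mu)\to\DD_{k,\infty}(\mu)$. All these functions of $\mu$ are Lipschitz in the total variation norm, with the same constant $\max\{|a|,|b|\}$. The convergence is therefore uniform on the compact set $\mathcal M_k$. Together with Step~1, this proves $\E\sup_{\Gn}|\hat F-F_\infty|\to0$.

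\emph{Step 3: comparison with $g^*$.} By bounded convergence, the distance covariances of $\bar g_n$ tend to those of $g^*$, and $\mu(\bar g_{n,k})\to\mu(g_k^*)$ weakly. The latter sequence lies in $\mathcal M_k$ and can have no other limit point, so it converges in total variation. Hence $F_\infty(\bar g_n)-F_\infty(g^*)\to0$. Since $\hat F(\hat g)\le\hat F(\bar g_n)+o(1)$,
\[
F_\infty(\hat g)-F_\infty(g^*)\le2\sup_{\Gn}|\hat F-F_\infty|+o(1),
\]
with a nonrandom $o(1)$. Take positive parts and expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The response and the representations are bounded, the depths are $O(\log n)$, and the widths are $O(n^\beta)$ for some $\beta<1/2$. This gives (C1). Condition (C2) holds because the budgets tend to infinity. By the Arzel\`a--Ascoli theorem, any sequence of ratios as in Assumption~\ref{a2} has a pointwise convergent subsequence. It converges in $L^1(\gamma_k)$ by bounded convergence, which gives (C3).

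By (U), $g_k^*$ is a uniform limit on the cube of networks bounded by $2\|g_k^*\|_\infty$. Each of them is within the budgets for all large $n$, so repeating terms of this sequence gives $\bar g_n$. Finally, $f'$ is monotone, so $f'([c_{1k},c_{2k}])\subset J_k$. Thus \eqref{fenchel} yields $F(\hat g)-F(g^*)\le F_\infty(\hat g)-F_\infty(g^*)$, and Theorem~\ref{general} applies.
\end{proof}

\begin{remark}
Suppose $f(x)=x\log x$ and $B_{2k}=1+\log c_{2k}$, the value printed by \citet{gao2025}. Only the last inequality changes. Since $c_{2k}\ge1$, the function $D=1+(r_k-1)/(2c_{2k})$ takes values in $J_k$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then $\log r_k\le r_k-1$, we get
\[
4c_{2k}\,\DD_{k,\infty}(\mu(g_k))\ge\int(r_k-1)^2d\gamma_k\ge\DD_f(\mu(g_k)\|\gamma_k).
\]
In their framework $g^*$ minimizes each term of \eqref{risk} and has zero divergence. Hence $0\le F(\hat g)-F(g^*)\le4(\max_kc_{2k})\{F_\infty(\hat g)-F_\infty(g^*)\}$, and the conclusion is the same.
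\end{remark}

\section{Proof of Theorem~\ref{select}}

This appendix is independent of Appendix~\ref{appA}. It uses two classical results.
\begin{itemize}
\item[(S)] Every Euclidean space admits a map $\psi$ into a separable Hilbert space with $\psi(0)=0$ and $\|\psi(z)-\psi(z')\|^2=\|z-z'\|$ \citep{schoenberg1938}.
\item[(B)] Let $\bar U$ be the mean of $n$ independent copies of a random element $U$ of a separable Hilbert space. If $\E\|U-\E U\|^j\le j!\,b^j/2$ for all integers $j\ge2$, then $\PP(\|\bar U-\E U\|\ge\delta)\le2\exp\{-n\delta^2/(2b^2+2b\delta)\}$ \citep[Theorem~3.3.4]{yurinsky1995}.
\end{itemize}

\begin{proof}
Write $Z=Z^{(k)}$, $\zeta=\psi(Z)$ and $\eta=\psi(Y)$. By (S), the kernel in \eqref{dcov} is $v=-2\|\zeta_1-\zeta_2\|^2\langle\eta_1-\eta_4,\eta_2-\eta_3\rangle$. On expanding the square, the terms containing $\|\zeta_1\|^2$ and $\|\zeta_2\|^2$ have mean zero. This leaves
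\[
\V[Z,Y]=4\,\|\E(\zeta\otimes\eta)-\E\zeta\otimes\E\eta\|^2 .
\]
Let $U=(\zeta\otimes\eta,\zeta,\eta,\|Z\|)$. Then $\V$ and $\bar\V_n$ are the values at $\E U$ and $\bar U$ of one function, which is Lipschitz on bounded sets with constants free of the dimensions. Moreover $\|U\|\le1+\|Z\|+\|Y\|$, so $\E e^{s\|U\|/2}\le e^{s/2}A$. Thus (B) applies with $b$ depending only on $s$ and $A$.

The event $\Omega=\{\max_i\|Y_i\|\le\sqrt n\}$ does not depend on $k$, and $\PP(\Omega^c)\le nAe^{-s\sqrt n}$. If $\Omega$ occurs and $\|\bar U-\E U\|<\delta\le1$, then \eqref{diag} gives $|\V_n-\V|\le C_1(\delta+n^{-1/2})$, where $C_1=C_1(s,A)\ge1$. Taking $\delta=\varepsilon/(3C_1)$ in (B), we obtain $c_0=c_0(s,A)>0$ such that
\begin{equation}\label{tail}
\PP\big(\Omega\cap\{|\V_n-\V|\ge\varepsilon\}\big)\le2e^{-c_0n\varepsilon^2}
\qquad\text{for }3C_1n^{-1/2}\le\varepsilon\le1 .
\end{equation}

Inactive modalities have $\V=0$, so $\hat{\mathcal A}=\mathcal A$ whenever all $K$ estimation errors are below $\varepsilon_n=\min\{c,1\}n^{-\kappa}$. For large $n$, \eqref{tail} and a union bound give
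\[
\PP(\hat{\mathcal A}\ne\mathcal A)\le2Ke^{-c_0n\varepsilon_n^2}+nAe^{-s\sqrt n}\to0 .
\]

The tail inequality of the theorem is trivial if $\varepsilon^2n^{1-2\alpha}\le\log2$. Otherwise, for $n$ beyond some $n_0$ independent of $\varepsilon$ and $k$, we may apply \eqref{tail} at $\min\{\varepsilon,1\}$. The probability in question is then at most $2e^{-c_0n\varepsilon^2}+2e^{-c_0n}+nAe^{-s\sqrt n}$. Since $0<\alpha<1/2$, this is below the asserted bound with $C=1$, after increasing $n_0$. Enlarging $C$ covers $n\le n_0$.
\end{proof}

\end{document}
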